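# Shrinking the Support by the Square Root of the Recourse Dimension to Offset the Conservativeness of Affine Policies in Two-Stage Wasserstein Distributionally Robust Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine policy makes the size of a two-stage distributionally robust linear program (2-DRLP) over a 1-Wasserstein ball independent of the number of samples, but the policy can be expensive or infeasible. Cho and Yang counter this by rebuilding the ball on a box smaller than the support. In this article, we determine how much smaller the box has to be. With $m$ uncertain parameters and $n$ wait-and-see variables, the necessary and sufficient factor is of order $\kappa=\min\{m,\sqrt{m\log(1+n/m)}\}\le\sqrt n$, for any number of constraints and coefficients of any sign. If the box can be dilated by $\tau\gtrsim\kappa$ within the support, the worst-case optimality gap is of order $\kappa/\tau$ relative to the spread of the recourse cost. We also find, up to constants and uniformly in $m$, the least Wasserstein radius at which the exact 2-DRLP always costs at least as much as the refined affine model. For unit commitment on a network with $I$ buses and $\ell$ independent loops, a factor of order $\sqrt{\min\{I,\ell+1\}}$ suffices. This is optimal in $I$, and optimal in $\ell$ up to $\sqrt{\log\ell}$.

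## 1 Introduction

In two-stage optimization, here-and-now decisions are fixed before an uncertain vector is revealed, and wait-and-see decisions respond to it afterwards. Tractable models often restrict this response and compensate by guarding against fewer scenarios. We study how much compensation is needed in Wasserstein distributionally robust optimization (DRO).

### 1.1 Backgrounds

Wasserstein DRO minimizes the largest expected cost over all distributions within a prescribed transport distance of the empirical distribution [2]. Its usual reformulations grow with the number of samples. Cho and Yang [1] show that this growth disappears for 2-DRLPs with a rectangular support and the 1-norm, provided that the wait-and-see decisions follow an affine policy [3].

To reduce the resulting conservativeness, they require the affine policy to be feasible only on a data-driven box $\Omega$. The unrestricted second-stage problem must still be feasible on the whole support $\Xi$. They bound the probability of leaving $\Omega$, but they do not quantify how much conservativeness the smaller box removes, and they assume that an affine policy exists.

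### 1.2 Related Work

Most guarantees for affine policies concern robust problems with sign restrictions. In [4], affine policies are shown to be optimal on simplices and within $O(\sqrt m)$ of optimal under nonnegativity assumptions. The bounds in [5] use the symmetry of the uncertainty set and its dilation factor with respect to a simplex. Polylogarithmic ratios for covering problems are obtained in [6], [7], whereas the gap can be unbounded when the recourse matrix has both signs [6]. In [9], asymptotic optimality is achieved with a separate policy around each sample.

For arbitrary signs, Leclère [8] characterizes when affine policies are exact for every right-hand side. Exactness already fails on a square, and on the $n$-dimensional cross-polytope the loss can be a factor $n$ with $n$ variables. For a box, an elementary interpolation, recalled in Section 4, shows that shrinking by $m$ suffices. We improve this to $O(\sqrt{m\log m})$ whenever $n$ is polynomial in $m$, and to $O(\sqrt n)$ for every $m$.

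Measuring conservativeness by shrinking a cube is familiar from the matrix cube theorem [10] and from comparisons of tensor products of cones [11]. If the second-stage constraints are centrally symmetric jointly in the uncertainty and the decisions, a factor $O(\sqrt n)$ for feasibility follows from the Kadets–Snobar projection theorem [12]. We assume no such symmetry.

Our main external tool is the $\ell_1$ sparsification theorem of Reis and Rothvoss [13], which we apply in two rounds as in sampling methods for regression [15]. Using Talagrand's earlier theorem [14] instead would replace $n$ by $n\log(2n)$ in our upper bounds. The expression $\sqrt{m\log(1+n/m)}$ also appears in Spencer's discrepancy theorem [16]. One of our lower bounds uses the fact that a random polytope contains a large cube, an idea from [17].

### 1.3 Contributions

We obtain three results. First, we determine up to absolute constants, for all $m$ and $n$, both the refinement that guarantees an affine policy and the optimality gap that remains (Theorem 1).

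Second, we express the cost of the affine policy as a Wasserstein radius (Theorem 2). Suppose that $\Omega$ has 1-norm radius $R$ and can be dilated by $\tau\gtrsim\sqrt n$ within $\Xi$. The least radius at which the exact problem is always at least as costly as the refined one is of order
$$R\Big(1+\sqrt{n/\log(\tau/\sqrt n)}\Big).$$

Third, for the unit commitment (UC) model of [1] with general affine policies, we bound the required refinement in terms of the network alone (Theorem 3). A constant factor suffices on every radial network.

Section 2 states the problem, and Section 3 proves an existence result for affine policies. Section 4 derives the matching upper and lower bounds. Section 5 treats UC, and Section 6 concludes.

**Notation.** We write $B=[-1,1]^m$, $\circ$ for the entrywise product, $|\cdot|$ for the entrywise absolute value, $e_k$ for a coordinate vector, and $t_+=\max\{t,0\}$. For weights $\mu\ge0$ and a subspace $\mathcal W$, let $\|g\|_\mu=\sum_l\mu_l|g_l|$ and $\operatorname{dist}_\mu(g,\mathcal W)=\min_{w\in\mathcal W}\|g-w\|_\mu$. Logarithms are natural, and all implied constants are absolute. We set
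$$D(m,n)=m\log(1+n/m),\qquad \kappa=\min\{m,\sqrt{D(m,n)}\}.$$
Note that $\log2\le D(m,n)\le n$.

## 2 Problem Formulation

Let $\Xi\subset\mathbb R^m$ be a bounded box containing samples $\xi^1,\dots,\xi^N$ with mean $\tilde\xi$. Let $\mathcal P_\varepsilon(\cdot)$ denote the distributions on a given set within 1-Wasserstein distance $\varepsilon>0$ of the empirical distribution, with transport cost $\|\cdot\|_1$. The recourse cost is
$$f(x_1,\xi)=\min\{c_2^\top y:\ y\in\mathbb R^n,\ A_1x_1+A_2y+A_3\xi\le b^{\rm in}\}.$$
Let $\mathcal X$ be the set of admissible here-and-now decisions $x_1$ for which this problem is feasible on all of $\Xi$. We assume that $\mathcal X\neq\emptyset$ and $f>-\infty$. The exact 2-DRLP is
$$J(\varepsilon)=\inf_{x_1\in\mathcal X}\ c_1^\top x_1+\max_{\mathbb P\in\mathcal P_\varepsilon(\Xi)}\mathbb E_{\mathbb P}[f(x_1,\xi)].\tag{1}$$

Let $\Omega\subseteq\Xi$ be a box containing the samples. Denote by $\mathcal A(x_1,\Omega)$ the set of affine maps $y(\cdot)$ that satisfy the second-stage constraints on $\Omega$. The refined problem of [1] is
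$$J^{\rm a}(\varepsilon)=\inf_{x_1\in\mathcal X,\ y\in\mathcal A(x_1,\Omega)}\ c_1^\top x_1+\max_{\mathbb P\in\mathcal P_\varepsilon(\Omega)}\mathbb E_{\mathbb P}[c_2^\top y(\xi)].\tag{2}$$
In [1], $\Omega$ is obtained by widening the box hull of the samples by $\varepsilon\Delta$ on every side and intersecting with $\Xi$, where $\Delta\ge N$ is a parameter. Our upper bounds allow other choices of $\Omega$, and our lower bounds use boxes produced by this rule.

Write $\Omega=\{\omega+r\circ z:z\in B\}$ with $r\ge0$, and let
$$R=\|r\|_1,\qquad \Omega_\tau=\{\omega+r\circ z:z\in\tau B\}.$$
We say that $\Omega$ has *clearance* $\tau\ge1$ if $\Omega_\tau\subseteq\Xi$. Costs can be shifted and scaled freely, so we measure gaps against the *spread*
$$S(x_1)=\max_{\xi\in\Xi}f(x_1,\xi)-f(x_1,\tilde\xi).$$
Our question is the following: *How much clearance makes (2) feasible, and how far can its value then exceed that of (1)?*

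**Remark 1.** A box that touches the boundary of $\Xi$ can be narrow and still have no clearance beyond 1. No guarantee in terms of $n$ and the relative width alone covers this case. For example, let $n=1$, $\Xi=[0,1]^{q\times q}$ and $\Omega=[0,\rho]^{q\times q}$, with constraints
$$\sum_{j'}\xi_{ij'}\le y\le 1+\sum_{i'}\sum_{j'\ne j}\xi_{i'j'}\qquad\forall i,j.$$
These are feasible on $\Xi$ because $\xi_{ij}\le1$. They force $y\ge\rho q$ when $\xi$ is $\rho$ times the indicator of a row, and $y\le1$ when $\xi$ is $\rho$ times the indicator of a column. The two families of scenarios have the same average, so an affine policy requires $\rho\le1/q$.

## 3 Existence of Affine Policies on the Refined Support

In this section, we show that enough clearance rules out every dual certificate against an inexpensive affine policy. We first reduce a certificate to $O(n)$ constraints. We then turn it into a random scenario that the unrestricted recourse cannot serve.

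Theorem 1 of [13], applied with accuracy $1/3$ and rescaled, gives an absolute constant $C_0\ge1$ with the following property. For every subspace $\mathcal E\subseteq\mathbb R^M$ of dimension at most $q$ and every $\mu\in\mathbb R^M_+$, some $s\in\mathbb R^M_+$ with at most $C_0q$ nonzero entries satisfies
$$\|g\|_\mu\le\|g\|_s\le2\|g\|_\mu\qquad\forall g\in\mathcal E.\tag{3}$$
We need a version that also accounts for arbitrarily many vectors outside $\mathcal E$.

**Lemma 1.** *Let $\mathcal W\subseteq\mathcal E\subseteq\mathbb R^M$ be subspaces with $\dim\mathcal E\le q$. Let $\mu\in\mathbb R^M_+$ and $\phi_1,\dots,\phi_m\in\mathbb R^M$. There is $s\in\mathbb R^M_+$ with at most $2C_0(q+1)$ nonzero entries such that*
$$\|g\|_s\le4\|g\|_\mu\quad\forall g\in\mathcal E,\qquad \sum_k\operatorname{dist}_\mu(\phi_k,\mathcal W)\le4\sum_k\operatorname{dist}_s(\phi_k,\mathcal W).$$

*Proof.* Let $s'$ satisfy (3) on $\mathcal E$, and let $w_k\in\mathcal W$ be nearest to $\phi_k$ in $\|\cdot\|_{s'}$. Put $g^*=\sum_k|\phi_k-w_k|$. Let $s''$ satisfy (3) on $\mathcal E+\mathbb Rg^*$, and set $s=s'+s''$. The support bound and the first inequality follow at once. Moreover,
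$$\sum_k\operatorname{dist}_\mu(\phi_k,\mathcal W)\le\|g^*\|_\mu\le\|g^*\|_{s''}=\sum_k\|\phi_k-w_k\|_{s''}.$$
For every $w\in\mathcal W$, (3) and the choice of $w_k$ give
$$\|w-w_k\|_{s''}\le2\|w-w_k\|_{s'}\le4\|\phi_k-w\|_{s'}.$$
Hence $\|\phi_k-w_k\|_{s''}\le\|\phi_k-w\|_{s''}+4\|\phi_k-w\|_{s'}\le4\|\phi_k-w\|_s$. Minimizing over $w$ for each $k$ completes the proof. ∎

The next lemma provides a single bounded random vector that has a prescribed chance of correlating with each of $m$ given vectors.

**Lemma 2.** *Let $v_1,\dots,v_m\in[-1,1]^d$ span the subspace $H$, and let $D=D(m,d)$. There is a random vector $u\in H\cap[-3,3]^d$ such that, for all $k$, all $\phi\in\mathbb R^d$ and all $\theta\in(0,1/2]$,*
$$\Pr[\phi^\top u\ge\theta\,\phi^\top v_k]\ge\tfrac14\exp(-136\,\theta^2D).$$

*Proof.* We may assume that $h=\dim H\ge1$. Since $\log(1+t)\ge t/(1+t)$,
$$\frac{md}{m+d}\le D,\qquad h\le\min\{m,d\}\le2D.\tag{4}$$
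Equip $H$ with the Euclidean norm $\|u\|_H=\min\{\|t\|_2:\sum_kt_kv_k=u\}$. Then $\|v_k\|_H\le1$ and $|u_i|\le\sqrt m\,\|u\|_H$.

Define $\psi(x)=-2\log(1-(|x|-2)_+^2)$ for $|x|<3$, and $\psi(x)=\infty$ otherwise. This function is even and convex, and it is continuously differentiable on $(-3,3)$. It vanishes on $[-2,2]$, where we set $\psi''=0$. For $t=|x|-2\in(0,1)$, we have $\psi''(x)=4(1+t^2)/(1-t^2)^2$. Thus $\psi''$ is nondecreasing in $|x|$, and $e^{-\psi}\psi''\le8$.

Let $u$ have density proportional to $e^{-\Psi}$ on $H$, where
$$\Psi(u)=\tfrac D2\|u\|_H^2+\sum_{i=1}^d\psi(u_i).$$
The density is even, continuously differentiable and compactly supported. Integration by parts therefore yields
$$\mathbb E[\Psi'(u)(v-u)]=-h\qquad\forall v\in H.\tag{5}$$
Taking $v=0$ and using $x\psi'(x)\ge0$, we obtain $D\,\mathbb E\|u\|_H^2\le h$.

We next bound $\mathbb E\psi''(u_i)$ for a coordinate that does not vanish identically on $H$. Decompose $u=u_ia+u'$, where $u'_i=0$ and the fixed vector $a\in H$ has $a_i=1$ and is orthogonal in $H$ to all such $u'$. Then $\|a\|_H^2\ge1/m$. The density of $u_i$ is proportional to $e^{-\psi(x)}G(x)$, with
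$$G(x)=\exp(-D\|a\|_H^2x^2/2)\,G_0(x).$$
The function $G_0$ is a marginal of an even log-concave function, so it is even and log-concave by Prékopa's theorem [18]. In particular, it is nonincreasing on $[0,\infty)$. It follows that $G\ge G(1)$ on $[0,1]$ and $G\le e^{-D/m}G(1)$ on $[2,3]$. Hence
$$\mathbb E\psi''(u_i)\le\frac{8\int_2^3G}{\int_0^1G}\le8e^{-D/m}=\frac{8m}{m+d}.$$
By (4), $\sum_i\mathbb E\psi''(u_i)\le8D$.

The rest is a change of measure. Fix $v=v_k$ and let $Tu=u+\theta(v-u)$. If $|u_i|\le2$, the segment from $u_i$ to $(Tu)_i$ stays in $[-2,2]$. Otherwise, it stays in $[-|u_i|,|u_i|]$. As $|v_i-u_i|\le4$, Taylor's formula gives
$$\Psi(Tu)-\Psi(u)\le\theta\Psi'(u)(v-u)+\theta^2\Big(\tfrac D2\|v-u\|_H^2+8\sum_i\psi''(u_i)\Big).$$
Since $\mathbb Eu=0$, the last bracket has expectation at most $(D+h)/2+64D\le66D$.

Put $\Lambda(u)=(1-\theta)^he^{\Psi(u)-\Psi(Tu)}$. From (4), (5) and $\log(1-\theta)\ge-\theta-\theta^2$, we get
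$$\mathbb E\log\Lambda(u)\ge-68\,\theta^2D.$$
A change of variables shows that $\mathbb E[\Lambda(u)1_{u\in Q}]\le\Pr[u\in TQ]$ for every Borel set $Q\subseteq H$.

If $\phi^\top u$ vanishes on $H$, the claim is trivial. Otherwise, $Q=\{u\in H:\phi^\top u\ge0\}$ has probability $1/2$, and $p=\Pr[u\in TQ]$ is the probability to be bounded. Jensen's inequality on $Q$ and on its complement gives
$$\mathbb E\log\Lambda(u)\le\tfrac12\log(2p)+\tfrac12\log2.$$
Comparing the two bounds proves the lemma. ∎

We can now prove the existence result.

**Proposition 1.** *There is an absolute constant $K$ with the following property. Suppose that $\Omega$ has clearance $\tau$ and that*
$$\eta\ge96,\qquad \tau\ge4\eta\exp\big(KD(m,n)/\eta^2\big).\tag{6}$$
*For $x_1\in\mathcal X$, let $F(z)=f(x_1,\omega+r\circ z)$. Let $\Gamma$ be the maximum of $\mathbb EF(z)$ over random vectors $z\in\{-\tau,0,\tau\}^m$ with $\mathbb E|z_k|\le\eta$ for all $k$. Then some policy in $\mathcal A(x_1,\Omega)$ costs at most $\Gamma$ at every point of $\Omega$.*

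*Proof.* We append the cost as row 0 by setting
$$W=\begin{bmatrix}c_2^\top\\A_2\end{bmatrix},\qquad \Phi=\begin{bmatrix}0\\A_3\operatorname{diag}(r)\end{bmatrix},\qquad b=\begin{bmatrix}0\\b^{\rm in}-A_1x_1-A_3\omega\end{bmatrix}.$$
A decision $y$ is feasible at $z$ with cost at most $\gamma$ exactly when $Wy+\Phi z\le b+\gamma e_0$. Let $\phi_k$ be the columns of $\Phi$, and let $\mathcal W$ be the range of $W$. The policy $y_0+\sum_kz_ky_k$ has the required properties if
$$Wy_0+\sum_k|\phi_k+Wy_k|\le b+\Gamma e_0.\tag{7}$$
To write it as a function of $\xi$, set $z_k=0$ whenever $r_k=0$.

Suppose that (7) has no solution. The right-hand sides for which it is solvable form a polyhedron that is closed under adding elements of $\mathcal W$ and nonnegative vectors. Separation gives $\mu\ge0$ with $\mu^\top W=0$ and
$$\mu^\top(b+\Gamma e_0)<\sum_k\operatorname{dist}_\mu(\phi_k,\mathcal W).\tag{8}$$
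Apply Lemma 1 with $\mathcal E=\mathcal W+\operatorname{span}\{b,e_0\}$. The resulting $s$ is supported within a nonempty index set $\mathcal L$ of size $d\le2C_0(n+3)\le8C_0n$. Put $\delta_k=\operatorname{dist}_s(\phi_k,\mathcal W)$.

For $z\in\tau B$, let $y^*(z)$ be an optimal recourse decision and let $\hat F(z)=\max\{F(z),F(-z)\}$. The slack
$$g(z)=b+\hat F(z)e_0-Wy^*(z)-\Phi z$$
is nonnegative. Hence $|g(-z)-g(z)|\le g(z)+g(-z)$. The difference belongs to $2\Phi z+\mathcal W$, and the sum belongs to $\mathcal E$. Lemma 1 and $\mu^\top W=0$ therefore give
$$\operatorname{dist}_s(\Phi z,\mathcal W)\le\tfrac12\|g(z)+g(-z)\|_s\le4\mu^\top\big(b+\hat F(z)e_0\big).\tag{9}$$

Write $\langle u,g\rangle=\sum_{l\in\mathcal L}s_lu_lg_l$. By linear programming duality, there are $v_k\in[-1,1]^{\mathcal L}$ such that $\langle v_k,\cdot\rangle$ vanishes on $\mathcal W$ and $\langle v_k,\phi_k\rangle=\delta_k$. Let $u$ be the random vector of Lemma 2 for these $v_k$. Then $\langle u,\cdot\rangle$ also vanishes on $\mathcal W$, so that $\langle u,g\rangle\le3\operatorname{dist}_s(g,\mathcal W)$ for every $g$.

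Set $\theta=48/\eta$ and $K=136\cdot48^2\cdot8C_0$. Concavity gives $D(m,d)\le8C_0D(m,n)$. By Lemma 2 and (6), each event $\{\langle u,\phi_k\rangle\ge\theta\delta_k\}$ has probability at least $\eta/\tau$. Using an independent coin, select a sub-event of probability exactly $\eta/\tau$. Let $z_k=\tau$ on this sub-event and $z_k=0$ elsewhere.

We have $\mathbb Ez_k=\eta$. Also $\mathbb E\hat F(z)\le\Gamma$, because replacing each realization of $z$ by the costlier of $\pm z$ preserves $|z|$. Taking expectations and using (9), we find
$$48\sum_k\delta_k\le\mathbb E\langle u,\Phi z\rangle\le3\,\mathbb E\operatorname{dist}_s(\Phi z,\mathcal W)\le12\,\mu^\top(b+\Gamma e_0).$$
Lemma 1 now yields $\sum_k\operatorname{dist}_\mu(\phi_k,\mathcal W)\le\mu^\top(b+\Gamma e_0)$, which contradicts (8). ∎

The sparsifiers and the random scenario occur only in the analysis. The algorithm of [1] optimizes over all affine policies, so it attains the guarantees below without modification.

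## 4 Tight Bounds on Conservativeness

We first compare (1) and (2) at the same radius.

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following hold.*

*(i) Suppose that $\Omega$ has clearance $\tau\ge C\kappa$. Every $x_1\in\mathcal X$ admits a policy $y\in\mathcal A(x_1,\Omega)$ with*
$$\max_{\xi\in\Omega}c_2^\top y(\xi)\le\max_{\xi\in\Omega_{C\kappa}}f(x_1,\xi).\tag{10}$$
*For every $\varepsilon>0$ and every minimizer $x_1^*$ of (1),*
$$J^{\rm a}(\varepsilon)-J(\varepsilon)\le\frac{2C\kappa}{\tau}S(x_1^*).\tag{11}$$

*(ii) For all $m$, $n$ and $\tau\ge1$, there is an instance with $\Xi=\Omega_\tau$ and*
$$J^{\rm a}(\varepsilon)-J(\varepsilon)\ge\frac{c\kappa}{\tau}S(x_1^*)>0.$$
*If $\tau<c\kappa$, there is also an instance with $\Xi=\Omega_\tau$ in which (1) is feasible and (2) is not.*

*Proof.* (i) Proposition 1 applies with $\eta=\max\{96,\sqrt{KD(m,n)}\}$ and clearance $4e\eta=O(\sqrt{D(m,n)})$. This gives (10) when $\kappa=\sqrt{D(m,n)}$. When $\kappa=m$, we use
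$$y(z)=\frac1{2m}\sum_k\big[(1+z_k)\,y^*(me_k)+(1-z_k)\,y^*(-me_k)\big].$$
For $z\in B$, the same convex weights combine the scenarios $\pm me_k$ into $z$, which proves (10).

Take $C$ large enough that $\tau_0=C\kappa\ge1$, and let $\alpha=(\tau_0+1)/(\tau+1)\le2\tau_0/\tau$. Let $\tilde z\in B$ correspond to $\tilde\xi$. Every $z\in\tau_0B$ equals $(1-\alpha)\tilde z+\alpha z'$ with $\|z'\|_\infty\le(\tau_0+1-\alpha)/\alpha=\tau$. By convexity of $f(x_1,\cdot)$, the right-hand side of (10) is at most $f(x_1,\tilde\xi)+\alpha S(x_1)$. By Jensen's inequality, $f(x_1,\tilde\xi)$ is at most the empirical mean of $f(x_1,\cdot)$, and thus at most the worst-case expectation in (1). This proves (11).

(ii) Take a trivial first stage, $\Xi=\tau B$, and all samples at the origin. With $\varepsilon=1/\Delta$, the rule of [1] returns $\Omega=B$. We construct a recourse problem with at most $n$ variables such that $0\le f(\xi)\le\|\xi\|_\infty$, while every affine policy feasible on $B$ costs at least $c'\kappa$ at the origin. Here $c'>0$ is absolute, and unused variables are fixed at zero.

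Let $1\le q\le m$ and $\theta\in(0,1/2]$. Apply Lemma 2 to all sign vectors in $\mathbb R^q$. Each half-space $\{u:\phi^\top u\ge\theta\|\phi\|_1\}$ then has probability at least $p=\frac14e^{-136\theta^2q}$. The $\epsilon$-net theorem [19] states that, for any distribution on $\mathbb R^q$, some $O(qp^{-1}\log(1/p))$ points of its support meet every half-space of probability at least $p$. We thus obtain at most $C_1qe^{272\theta^2q}$ points $u_j\in[-3,3]^q$ whose convex hull contains $\theta[-1,1]^q$, where $C_1\ge1$ is absolute.

Define
$$f(\xi)=\min\Big\{\theta\sum_jy_j:\ \sum_jy_ju_j=(\xi_1,\dots,\xi_q),\ y\ge0\Big\}.$$
The inclusion gives $f(\xi)\le\|\xi\|_\infty$. An affine policy $y_j=\alpha_j+\beta_j^\top\xi$ that is feasible on $B$ satisfies $\alpha_j\ge\|\beta_j\|_1$ and $\sum_ju_j\beta_j^\top=[I_q\ \ 0]$. Summing the diagonal entries yields $q\le3\sum_j\alpha_j$. The cost at the origin is therefore at least $\theta q/3$.

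If $n\ge2C_1$, choose
$$q=\min\Big\{m,\Big\lfloor\frac n{2C_1}\Big\rfloor\Big\},\qquad \theta=\min\Big\{\frac12,\sqrt{\frac{\log(n/(C_1q))}{272\,q}}\Big\}.$$
There are then at most $n$ variables. If $q=m$, then $\log(n/(C_1m))\gtrsim\log(1+n/m)$, so $\theta q\gtrsim\kappa$. If $q<m$, then $q\ge n/(4C_1)$, so $\theta q\gtrsim\sqrt n\ge\kappa$. If $n<2C_1$, then $\kappa$ is bounded, and the problem $\min\{y:y\ge\pm\xi_1\}$ has the required properties.

In all cases, $J^{\rm a}(\varepsilon)\ge c'\kappa$, $J(\varepsilon)\le\varepsilon$ and $0<S\le\tau$. Choosing $\Delta$ so that $\varepsilon\le c'\kappa/2$ proves the first assertion with $c=c'/2$. For the second, add the constraint $c_2^\top y\le\tau$. ∎

The proof bounds the pointwise cost of the policy on $\Omega$, so (10) and (11) do not depend on the number of samples. The rectangular shape is essential, since the cross-polytope example in [8] requires a factor $n$.

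We next ask what radius the exact problem needs in order to be as conservative as (2). Let $\eta^*(n,\tau)$ be the infimum of all $\eta>0$ such that
$$J^{\rm a}(\varepsilon)\le J(\eta R)\tag{12}$$
for every instance with $n$ wait-and-see variables, $R>0$ and clearance $\tau$. The values of $m$, $N$ and $\varepsilon$ are unrestricted.

**Theorem 2.** *If $\tau<\sqrt n/3$, then $\eta^*(n,\tau)=\infty$. There is an absolute constant $C'$ such that, for $\tau\ge C'\sqrt n$,*
$$\eta^*(n,\tau)=\Theta\bigg(1+\sqrt{\frac n{\log(\tau/\sqrt n)}}\bigg).$$

*Proof.* Put $t=\log(\tau/\sqrt n)$. Choose $C'$ so that $\tau\ge C'\sqrt n$ implies $t\ge\max\{2K,2\log384\}$. For the upper bound, let $\eta=\max\{96,\sqrt{2Kn/t}\}\le96\sqrt n$. Then
$$4\eta e^{KD(m,n)/\eta^2}\le384\sqrt n\,e^{t/2}\le\tau,$$
so Proposition 1 applies. For any random $z$ in the definition of $\Gamma$, the law of $\omega+r\circ z$ is supported on $\Xi$ and lies within distance $\eta R$ of the point mass at $\omega$. That point mass is within $R$ of the empirical distribution. Hence $J^{\rm a}(\varepsilon)\le J((\eta+1)R)$.

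For the lower bound, let $m=2^n$ and index the coordinates of $\xi$ by $\sigma\in\{-1,1\}^n$. As before, take a trivial first stage, $\Xi=\tau B$, $\Omega=B$, and all samples at the origin. Thus $R=m$. Let
$$f(\xi)=\min\Big\{\sum_{j=1}^ny_j:\ y_j\ge\pm\sum_\sigma\sigma_j\xi_\sigma\Big\}=\max_{a\in\{-1,1\}^n}\sum_\sigma(a^\top\sigma)\xi_\sigma.$$
For each $j$, feasibility forces $y_j\ge m$ at two opposite vertices of $B$. An affine policy therefore has $y_j(0)\ge m$, and $J^{\rm a}(\varepsilon)\ge nm$.

Let $Z$ be a sum of $n$ independent uniform signs. For $\lambda\ge0$ and $\xi\in\Xi$,
$$f(\xi)\le\lambda\|\xi\|_1+\tau m\,\mathbb E(|Z|-\lambda)_+\le\lambda\|\xi\|_1+\tau m\sqrt{2\pi n}\,e^{-\lambda^2/(2n)}.$$
The second inequality follows by integrating Hoeffding's bound.

Now let $\eta>0$ be arbitrary and put $\bar\eta=\min\{\eta,\tau\}$. Every distribution in $\mathcal P_{\eta R}(\Xi)$ has $\mathbb E\|\xi\|_1\le\bar\eta m$. With $\lambda=\sqrt{2n\log(\tau/\bar\eta)}$ and the Cauchy–Schwarz inequality, we obtain
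$$J(\eta R)\le3\bar\eta m\sqrt{n\log(e\tau/\bar\eta)}.$$
Also $J(\eta R)\le n\eta m$, because $f(\xi)\le n\|\xi\|_1$. Consequently, (12) requires
$$\eta\ge1,\qquad 9\bar\eta^2\log(e\tau/\bar\eta)\ge n.$$

Since $\bar\eta^2\log(e\tau/\bar\eta)\le\tau^2$, this is impossible for $\tau<\sqrt n/3$. For $\tau\ge C'\sqrt n$, write $x=\bar\eta/\sqrt n$, so that $9x^2(t+\log(e/x))\ge1$. If $x<1/10$, then $9x^2\log(e/x)<1/2$, and hence $x^2\ge1/(18t)$. As $t\ge1$, we conclude in either case that $\eta\ge\max\{1,\frac1{10}\sqrt{n/t}\}$. ∎

Additional clearance thus reduces the relative gap at the rate $1/\tau$, but it reduces the equivalent radius very slowly. A radius $O(R)$ is guaranteed for all $m$ only when the clearance is exponential in $n$.

## 5 Application to Unit Commitment

We now specialize to the UC model of [1], where the network structure gives a bound that can be much smaller than the square root of the number of variables. Some letters are reused in this section.

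### 5.1 Dispatch Model

Consider a connected network with $I$ buses and $I-1+\ell$ lines, so that $\ell$ is the number of independent loops. The first stage fixes the commitments and an output interval for each generator in each period. Given these intervals, the second stage separates by period.

In one period, bus $i$ has demand $d_i$, renewable forecast $w_i$ and forecast error $\xi_i$. The decisions are the generation $x_i^{\rm g}$ within its interval, the curtailment $x_i^{\rm r}\in[0,w_i+\xi_i]$ and the shedding $x_i^{\rm d}\in[0,d_i]$, all with linear costs. We write the DC power flow constraints with phase angles $\vartheta$. A line $ij$ of susceptance $b_{ij}>0$ carries the flow $b_{ij}(\vartheta_i-\vartheta_j)$, whose magnitude must not exceed the line limit. The net flow out of bus $i$ must equal
$$x_i^{\rm g}+w_i+\xi_i-x_i^{\rm r}-d_i+x_i^{\rm d}.$$

We allow the decisions of a period to be arbitrary affine functions of the errors in that period. Such policies are non-anticipative. The experiments in [1] use the smaller class that depends only on the total error, which our upper bound does not cover.

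### 5.2 Required Refinement

We begin with flow problems that have few side constraints.

**Lemma 3.** *Consider arc flows $y$ in a directed graph with a root. They are subject to fixed arc bounds, conservation at every other node, and $q$ additional affine equations in $(z,y)$. Suppose that the supplies are constants plus terms $r_kz_k$, where $r_k\ge0$ and each $z_k$ enters at most one supply. If the system is feasible for every $z\in B$, it has an affine solution on $B/(2q+1)$.*

*Proof.* Let $y^\pm$ be solutions at $z=\pm(1,\dots,1)$. By the flow decomposition theorem [20], $y^+-y^-$ is a sum of cycle flows and path flows to the root, all agreeing with it in sign on every arc. Group them as $y^+-y^-=\sum_k\pi_k$, where $\pi_k$ carries the change in supply due to $z_k$ and all cycles are assigned to $\pi_1$. For $z\in B$, the flow
$$\hat y(z)=y^-+\tfrac12\sum_k(1+z_k)\pi_k$$
satisfies conservation and lies between $y^-$ and $y^+$ on every arc.

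Let $\rho(z)\in\mathbb R^q$ be the residual of the additional equations at $(z,\hat y(z))$. It is affine and vanishes at $\pm(1,\dots,1)$, so it is linear. Choose points $z^j\in B$ whose images form a basis of its range with maximal absolute determinant. By Cramer's rule,
$$\rho(z)=\sum_j\alpha_j(z)\rho(z^j),$$
where each $\alpha_j$ is linear and $|\alpha_j|\le1$ on $B$. Add zero terms so that there are $q$ of them.

For $\alpha\in[-1,1]$, let $y^j(\alpha)$ be the solution of the full system at $\alpha z^j$ obtained by interpolating solutions at $\pm z^j$. Average the $2q+1$ pairs
$$(z,\hat y(z)),\qquad\big(-\alpha_j(z)z^j,\ \hat y(-\alpha_j(z)z^j)\big),\qquad\big(\alpha_j(z)z^j,\ y^j(\alpha_j(z))\big).$$
Each pair satisfies the flow constraints, and their residuals sum to zero. The average is thus a solution at $z/(2q+1)$, and it is affine in $z$. ∎

**Theorem 3.** *(i) For the UC model with any number of periods, Theorem 1(i) holds with $\kappa$ replaced by $\sqrt{\min\{I,\ell+1\}}$ and a larger absolute constant $C$.*

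*(ii) Let $m\ge2$ be a power of two and let $1\le\tau<\sqrt m$. There is a single-period UC instance with $I=O(m)$ and clearance $\tau$ for which (1) has value zero at every radius, while (2) has positive value. There is also such an instance with $\ell=O(m\log m)$.*

*Proof.* (i) Since (11) follows from (10), it suffices to prove the latter. The cost is a sum over periods and $\Omega$ is a product, so we may treat one period. Theorem 1 with $n=3I$ gives the bound in terms of $I$.

For the bound in terms of $\ell$, we cut the network into trees. If $\ell=0$, no line is cut. Otherwise, repeatedly remove leaves to obtain the core of the network. Mark the core buses of core degree at least three, or one arbitrary core bus if the core is a cycle. Cut every core line incident to a marked bus.

The sum of $\deg-2$ over the core equals $2(\ell-1)$, so at most $6\ell$ lines are cut. The original network falls into at most $6\ell+1$ pieces. For $\ell\ge1$, each piece is a marked bus or a core path, with trees attached. Every piece is therefore a tree with at most two *terminals*, meaning buses incident to cut lines.

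Call the terminal angles and the costs of the pieces the *interface variables*. There are at most $18\ell+3$ of them. With $C$ from Theorem 1, let $\tau_0=9C\sqrt{18\ell+3}$, and suppose that $\Omega$ has clearance $\tau_0$. Add the constraint that the total cost is at most $\max_{\Omega_{\tau_0}}f(x_1,\cdot)$, and project the system onto $\xi$ and the interface variables. The result is a polyhedron with a nonempty fiber over each point of $\Omega_{\tau_0}$.

Apply Theorem 1(i) with zero cost to this polyhedron and the box $\Omega_9$. We obtain affine interface variables on $\Omega_9$ that extend to a feasible dispatch at every point. They already satisfy the limits of the cut lines and the bound on the total cost.

With the interface fixed in this way, each piece is a system of the kind in Lemma 3:

- Generation and shedding are bounded arcs from the root, and the lines of the tree are bounded arcs.
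- Each renewable source is a node of supply $w_i+\xi_i$, with nonnegative arcs to its bus and to the root.
- The export at each terminal is a free arc to the root.
- At most four additional equations prescribe the two exports, the angle difference along the path between the terminals, and the cost of the piece.

Lemma 3, after rescaling, gives affine decisions on $\Omega$ for each piece. Flows on a tree determine its angles up to a constant, so these angles can be matched to the prescribed terminal angles. The pieces therefore combine into the required policy.

(ii) Let $H$ be the Walsh–Hadamard matrix of order $m$, and consider the system
$$p+\xi=0,\qquad x-Hp=0,\qquad 0\le t_j\pm x_j\le2\tau m,\qquad 0\le\sum_jt_j\le\tau m^{3/2}.\tag{13}$$
It is solvable on $\tau B$ with $t=|x|$, because $\|H\xi\|_1\le m\|\xi\|_2$. An affine solution on $B$ would have $t_j(0)\ge m$ for all $j$, which is impossible for $\tau<\sqrt m$.

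For each variable, introduce its negative through one more equation. All rows can then be written as
$$\alpha_l\le\sum_jM_{lj}y_j+\zeta_l\le\beta_l,\qquad M_{lj}\ge0,\quad\beta_l\ge0.$$
Here $\zeta_l=\xi_k$ in the $k$th row of $p+\xi=0$, and $\zeta_l=0$ in all other rows.

Create a reference bus with angle zero, one bus for each variable, and one bus for each row. Join row bus $l$ to variable bus $j$ with susceptance $M_{lj}$ whenever this is positive. Also join each row bus to the reference bus by a line of limit zero, which forces its angle to be zero.

At row bus $l$, take a renewable forecast $w_l=\tau$ with error $\zeta_l$ if the row is uncertain, and $w_l=0$ otherwise. Let its demand be $w_l+\beta_l$ and its generation range be $[0,\beta_l-\alpha_l]$. Without curtailment or shedding, the balance at this bus is exactly row $l$, with $y_j=\vartheta_j$.

Give every other bus demand $U$ and generation range $[0,2U]$, and give every other line the limit $U$. Choose $U$ large enough to accommodate the solutions of (13) on $\tau B$. Let the ramp limits be slack, and charge only for curtailment and shedding. Take $\Xi=\tau B$, $\Omega=B$, and all samples at the origin.

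Problem (1) now has value zero. If an affine policy had zero cost at the origin, its curtailment and shedding would vanish on $B$, being nonnegative affine functions that vanish at the center. Its angles would then solve (13) affinely, a contradiction. The least cost at the origin is the value of a linear program, so it is positive.

The network has $O(m)$ buses. Replacing $x-Hp=0$ by the $m\log_2m$ three-term equations of the fast Walsh–Hadamard transform gives a network with $O(m\log m)$ lines. ∎

**Remark 2.** The zero line limits can be replaced by a small positive number. The set of limits that admit a zero-cost affine policy is a projection of a polyhedron. It is therefore closed, and it does not contain zero.

## 6 Conclusions

We determined how much refinement of the support offsets the use of an affine policy in a 2-DRLP. The factor is of order $\min\{m,\sqrt{m\log(1+n/m)}\}$, and it also governs the remaining optimality gap. We further identified the equivalent Wasserstein radius uniformly in $m$, and bounded the factor for UC by the square root of the number of loops. The results concern orders of growth, and the constants in our proofs are too large for direct calibration. The dependence of the equivalent radius on a fixed $m$ and the factor $\sqrt{\log\ell}$ in Theorem 3 remain open.
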